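# The best constant in the law of the iterated logarithm for Robbins–Monro procedures with adaptive scalar steplengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koval and Schwabe (2003) computed the constant in the law of the iterated logarithm for $d$-dimensional stochastic approximation with regular deterministic steplengths. For the Robbins–Monro procedure with nondegenerate martingale difference errors, we determine how far this constant can be lowered by predictable scalar steplengths of order at least $1/n$. In every norm the infimum is the radius of the reachable set of a linear control system. The gain can be an arbitrarily large factor, even for $d=2$. The rules approaching the infimum use the root. Rules that use only the observations, the Jacobian and the error covariance come within a factor $2+\varepsilon$. For linear regression functions and Gaussian errors, they can approach the infimum in all norms if and only if an explicit function is convex. The upper bounds assume consistency and an almost sure invariance principle.

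*Keywords:* Stochastic approximation; Law of the iterated logarithm; Adaptive steplengths; Lower bound

## 1. Introduction

Consider the Robbins–Monro procedure

$$X_n=X_{n-1}-a_nY_n,\qquad Y_n=F(X_{n-1})-V_n,\qquad n\ge1, \tag{1}$$

for a root $\theta$ of $F:\mathbf R^d\to\mathbf R^d$. Here $X_0$ is nonrandom and the errors $V_n$ are adapted to a filtration $(\mathcal F_n)$. The scalar steplengths $a_n\ge0$ are *predictable*, that is, $\mathcal F_{n-1}$-measurable. Throughout,

$$F(x)=A(x-\theta)+o(\|x-\theta\|)\quad(x\to\theta),\qquad \lambda^*=\min_i\operatorname{re}\lambda_i(A)>0, \tag{2}$$

and the asymptotic error covariance $D$ is positive definite. Put $\ell_n=\log\log n$, $\varphi_n=(2\ell_n/n)^{1/2}$ and $g(p)=(p^\top Dp)^{1/2}$.

Let $a_n=a/n$ with $a>1/(2\lambda^*)$. Assuming consistency and an invariance principle, Koval and Schwabe (2003, Theorem 2) obtained the law of the iterated logarithm (LIL)

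$$\limsup_{n\to\infty}\frac{\|X_n-\theta\|}{\varphi_n}=L_a:=\max_{\|p\|=1}\Big(a\int_0^\infty e^{t/a}g(e^{-A^\top t}p)^2\,dt\Big)^{1/2}\quad\text{a.s.} \tag{3}$$

For (1), the other steplengths admitted by their theorem give either one of these constants or a slower rate. Mokkadem and Pelletier (2005) showed that the limit set is an ellipsoid.

We ask how far (3) can be improved by the choice of the steplengths alone. Data-dependent steplengths go back to Kesten (1958). In the limit theorems of Lai and Robbins (1979) and Delyon and Juditsky (1993), however, $na_n$ converges, and the procedure behaves as with $a/n$. Optimality of the order $\varphi_n$ in a time-uniform sense is studied by Duchi and Haque (2024) and Pham et al. (2025). For least squares, Ge et al. (2019) showed that every deterministic schedule can lose nearly a condition number in mean square infinitely often, whereas a known horizon reduces the loss to a logarithm. Ou et al. (2026) proved almost sure lower bounds for predictable steplengths. Those concern worst-case exponents for convex problems rather than the constant under (2).

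The answer is given by the norm

$$h(p)=\int_0^\infty g(e^{-A^\top t}p)\,dt,$$

which is the support function of the convex body

$$K=\Big\{\int_0^\infty e^{-At}D^{1/2}v(t)\,dt:\ \|v(t)\|\le1\text{ for all }t\Big\}.$$

Section 2 states that the radius of $K$ is the best constant for predictable steplengths with $\liminf na_n>0$, under conditions (4), (6) and (7) below (Theorem 1). Section 3 proves a lower bound for controlled martingales, and Section 4 proves Theorem 1. Section 5 treats rules that may not use $\theta$ (Theorem 2) and compares the constants with (3).

We write $\|\cdot\|$ for the Euclidean norm, $\log t=\ln\max\{t,e\}$, and $m'=\lceil m\log m\rceil$. For a norm $H$, the dual norm is $|x|_H=\max_{p\ne0}p^\top x/H(p)$. Thus $K$ is the unit ball of $|\cdot|_h$. The letter $c$ stands for positive constants, not always the same.

## 2. A LIL for predictable steplengths

For the lower bound we assume that, for some constants $\nu\in(0,1]$ and $C$, almost surely

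$$\mathbf E(V_n|\mathcal F_{n-1})=0,\quad D_n:=\mathbf E(V_nV_n^\top|\mathcal F_{n-1})\to D,\quad \mathbf E(\|V_n\|^{2+\nu}|\mathcal F_{n-1})\le C. \tag{4}$$

**Theorem 1.** (a) *Assume (4) and $\liminf na_n>0$ a.s. Then, for every norm $|\cdot|$,*

$$\limsup_{n\to\infty}\frac{|X_n-\theta|}{\varphi_n}\ge L:=\max_{x\in K}|x|\quad\text{a.s.} \tag{5}$$

(b) *For every $\varepsilon>0$ there is a rule that computes $a_n\in[c^{-1}/n,c/n]$ from $A$, $D$ and $(X_j-\theta,\ j<n)$ and has the following property. If*

$$X_n\to\theta\quad\text{a.s.} \tag{6}$$

*and there are independent $N(0,D)$ vectors $\Gamma_j$ with*

$$\Big\|\sum_{j\le n}(V_j-\Gamma_j)\Big\|=o((n\ell_n)^{1/2})\quad\text{a.s.}, \tag{7}$$

*then $\limsup|X_n-\theta|_h/\varphi_n\le1+\varepsilon$ a.s. Hence the left side of (5) is at most $(1+\varepsilon)L$ for all norms simultaneously.*

Conditions (6) and (7) are those of Koval and Schwabe. They hold, for instance, when $F$ is linear and the errors are i.i.d. and satisfy (4). In that case (6) follows from Robbins and Siegmund (1971) with a quadratic Lyapunov function, and (7) from Berkes and Philipp (1979).

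The condition $\liminf na_n>0$ cannot simply be omitted. Take $d=1$, $F(x)=x$, independent symmetric signs $V_n$, and $a_n=|X_{n-1}|/(1+|X_{n-1}|)$. Then $X_n$ is absorbed at $\theta=0$ with probability at least $1/2$ at each step.

By the Cauchy–Schwarz inequality, $h(p)$ is at most the expression maximized in (3), with equality only if $g(e^{-A^\top t}p)=g(p)e^{-t/a}$. The limit ellipsoids for the steplengths $a/n$ are the ellipsoids used in control theory to enclose the reachable set $K$ (Abedor et al., 1996). Theorem 1 says that adaptation recovers precisely what this enclosure loses.

## 3. Auxiliary results

Let $\mathcal L$ be the class of laws on $\mathbf R$ with mean $0$, variance $1$ and absolute moment of order $2+\nu$ at most a given constant $C$. Fix $b>0$. Consider an adapted sequence $(M_n,\ n\ge m)$ with

$$M_n=M_{n-1}+\alpha_n\xi_n,\qquad n>m.$$

Here $\alpha_n\in[0,m^{-1/4}]$ is predictable, and on $\{\alpha_n>0\}$ the conditional law of $\xi_n$ given $\mathcal F_{n-1}$ lies in $\mathcal L$. Let $N=\inf\{n:\sum_{m<j\le n}\alpha_j\ge b\}$ and $\ell=\ell_m$.

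**Proposition 1.** *Let $u_0\ge0$, $u_1>0$, $\varepsilon>0$ and*

$$J=(u_1^{2/3}-u_0^{2/3})_+^3/b^2.$$

*Let $E_m$ be the event that*

- *$\sqrt nM_n\ge\ell$ for some $n\in[m,N\wedge m']$, or*
- *$N\le m'$ and $\sqrt NM_N\ge u_1\sqrt{2\ell}$.*

*If $m\ge m_0(b,u_0,u_1,\varepsilon,\nu,C)$, then*

$$\mathbf P(E_m|\mathcal F_m)\ge e^{-(J+\varepsilon)\ell}\quad\text{on }\big\{\sqrt mM_m\ge\max(u_0\sqrt{2\ell},1/\ell)\big\}.$$

The proof uses a one-step estimate. For $y\ge1$ let $\psi(z)=\exp(z-z^2/y^3)$ if $|z|\le y$, let $\psi(z)=\psi(y)$ if $z>y$, and let $\psi(z)=0$ if $z<-y$.

**Lemma 1.** *There is $c_0>0$ such that $\mathbf P(\xi\ge c_0)\ge c_0$ for all $\xi$ with law in $\mathcal L$. For each $\beta>1$ there are $y\ge1$ and $s_0>0$ such that, for all these $\xi$ and all $s\ge0$,*

$$\mathbf E\psi(s\xi)\ge\exp\big((s\wedge s_0)^2/(2\beta)\big).$$

**Proof.** Hölder's inequality gives $2\mathbf E\xi_+=\mathbf E|\xi|\ge C^{-1/\nu}$. The first assertion follows from the Paley–Zygmund inequality.

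For all $z$ we have $\psi(z)\ge1+z+(\frac12-y^{-3})z^2-c|z|^{2+\nu}$ with an absolute constant $c\ge3$. This is Taylor's formula for $|z|\le1$, and the right side is negative otherwise. Hence there is $s_1>0$ such that $\mathbf E\psi(s\xi)\ge\exp(s^2/(2\beta))$ for $s\le s_1$ and all large $y$.

Let $s_2=c_0^{-1}\ln(2/c_0)$ and let $y$ be large. For $s\ge s_2$ we have $\mathbf Ee^{s\xi\wedge y}\ge2$. For $s_1\le s\le s_2$, the inequality $e^z\ge1+z+z_+^2/2$ gives

$$\mathbf Ee^{s\xi\wedge y}\ge1-s_2^2/y+c_0^3s_1^2/2.$$

Since $\psi(z)\ge e^{-1/y}e^{z\wedge y}-e^{-y}$, we can fix $y$ and $c_1>0$ so that $\mathbf E\psi(s\xi)\ge1+c_1$ for all $s\ge s_1$. Now take $s_0\le s_1$ with $e^{s_0^2/2}\le1+c_1$. □

**Proof of Proposition 1.** Choose $\beta>1$ and then $\eta>0$ such that

$$J_\beta:=\beta(\beta u_1^{2/3}-u_0^{2/3})_+^3/b^2<J+\varepsilon,\qquad(\beta-1)^3u_1^2/\eta^2\ge J+\varepsilon.$$

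Put $\mu=\sqrt\ell$ and $x^*=\beta(2\ell u_1^2)^{1/3}$. For $M>0$, real $n\ge m$ and $t\ge\eta/2$, define

$$x=(nM^2)^{1/3},\qquad r=\frac{(x^*-x)_+}{t},\qquad G(M,n,t)=\mu\ln(\sqrt mM)-\frac{\beta(x^*-x)_+^3}{2t^2}.$$

Let $f=e^G$ for $M>0$ and $f=0$ for $M\le0$. We shall turn $f$ into a submartingale.

First vary $M$. We have $\lambda:=\partial_MG=P/M$, where $P=\mu+\beta r^2x$, and

$$M^2\partial_M^2G=-P+\tfrac23\beta(r^2x-2rx^2/t).$$

Moreover, $rx^2\le P^{1/2}(x^*)^{3/2}\le cP^{3/2}$. Therefore $|\partial_M^2G|\le c\mu^{-1/2}\lambda^2$, that is, $|\partial_M(1/\lambda)|\le c\mu^{-1/2}$.

Take $y$ and $s_0$ from Lemma 1. For large $m$, the interval with endpoints $M\pm y/\lambda$ lies in $(0,\infty)$, and $\partial_MG\le2\lambda$ on it. Taylor's formula and the monotonicity of $f$ in $M$ now give

$$f(M+z/\lambda,n,t)\ge f(M,n,t)\psi(z),\qquad z\in\mathbf R. \tag{8}$$

Next vary $(n,t)$. The function $v_+^3/t^2$ is jointly convex and nondecreasing in $v$, so $G$ is concave in $(n,t)$. With $x,r,\lambda$ evaluated at $(M,n,t)$, it follows that

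$$G(M,n,t)-G(M,n-1,t+\alpha)\ge\frac{\beta r^2x}{2n}-\beta r^3\alpha\ge-\frac{(\lambda\alpha\wedge s_0)^2}{2\beta} \tag{9}$$

for $0\le\alpha\le m^{-1/4}$ and large $m$. For the last inequality, note that $r^3\alpha\le c\ell m^{-1/4}\to0$ and that

$$\frac{\beta r^2x}{2n}+\frac{\lambda^2\alpha^2}{2\beta}\ge\lambda\alpha r\sqrt{x/n}\ge\beta r^3\alpha\frac{x^{3/2}}{M\sqrt n}=\beta r^3\alpha.$$

Let $N^*$ be the minimum of $N$, $m'$ and the first $n\ge m$ with $\sqrt nM_n\ge\ell$. For $n\le N^*$ put

$$t_n=b+\eta-\sum_{m<j\le n}\alpha_j\ge\eta/2,\qquad f_n=\min\{f(M_n,n,t_n),\,e^y\ell^\mu\}.$$

For $m<n\le N^*$ we have $f(M_{n-1},n,t_n)\le\ell^\mu$. As $\psi\le e^y$, (8) yields $f_n\ge f(M_{n-1},n,t_n)\psi(\lambda\alpha_n\xi_n)$ when $M_{n-1}>0$. When $M_{n-1}\le0$ we have $f_n\ge0=f_{n-1}$. By (9) and Lemma 1, $f_{n\wedge N^*}$ is a bounded submartingale.

On the stated initial event, $f_m\ge\ell^{-\mu}e^{-J_\beta\ell}$. Outside $E_m$ there are two possibilities. If $N^*=N$, then $t_N\le\eta$, and either $M_N\le0$ or $x<x^*/\beta$. Hence $f_{N^*}\le\ell^\mu e^{-(J+\varepsilon)\ell}$. If $N^*=m'\ge me^\ell$, then $f_{N^*}\le\ell^\mu e^{-\mu\ell/2}$, which is smaller still for large $m$. Optional stopping gives

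$$\ell^{-\mu}e^{-J_\beta\ell}\le e^y\ell^\mu\,\mathbf P(E_m|\mathcal F_m)+\ell^\mu e^{-(J+\varepsilon)\ell}.$$

Since $\mu\ln\ell=o(\ell)$ and $J_\beta<J+\varepsilon$, the assertion follows. □

## 4. Proof of Theorem 1

The two parts of the theorem rest on one lemma each. Write $R_n=F(X_{n-1})-A(X_{n-1}-\theta)$.

We first connect (1) with Proposition 1, assuming (4). Fix $p\ne0$ and $T>0$, and put

$$q=e^{-A^\top T}p,\qquad b=h(p)-h(q)=\int_0^Tg(e^{A^\top t}q)\,dt.$$

For large $m$ and $n>m$ let $\bar a_n=a_n\wedge m^{-1/3}$, $p_m=q$ and $p_n=(I-\bar a_nA^\top)^{-1}p_{n-1}$. If $D_n\ge D/2$, set

$$v_n=(p_n^\top D_np_n)^{1/2},\qquad\alpha_n=\bar a_nv_n\wedge m^{-1/4},\qquad\xi_n=\pm p_n^\top V_n/v_n,$$

where $\pm$ is the sign of $q^\top(X_m-\theta)$, taken as $+$ at zero. Otherwise set $\alpha_n=\xi_n=0$. Once $M_m$ is chosen, Proposition 1 applies.

Let $T_n=\sum_{m<j\le n}\bar a_j$. As $m\to\infty$, almost surely and uniformly over those $n$ with $T_n\le T+1$,

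$$p_n=e^{A^\top T_n}q+o(1),\qquad\sum_{m<j\le n}\alpha_j=\int_0^{T_n}g(e^{A^\top t}q)\,dt+o(1).$$

The integral is strictly increasing in $T_n$. Consequently

$$T_n\le T+o(1)\ \text{ and }\ p_n=O(1)\ \text{ for }n\le N,\qquad p_N=p+o(1)\ \text{ if }N<\infty. \tag{10}$$

Suppose that $a_n\le n^{-1/3}$ for $m<n\le m'$. For large $m$ neither truncation is then active up to $N\wedge m'$, and (1) gives

$$\pm p_n^\top(X_n-\theta)=M_n-M_m+|q^\top(X_m-\theta)|+O\Big(\max_{m<j\le n}\|R_j\|\Big),\qquad n\le N\wedge m'. \tag{11}$$

Finally, let $m_1=3$ and $m_{k+1}=m_k'$, so that $\log m_k=O(k\log k)$. Let $\Omega_0$ be the event $\{\|X_n-\theta\|=O(\varphi_n)\}$.

**Lemma 2.** *Assume (4). Almost surely on $\Omega_0$, $a_n\le n^{-1/3}$ for all large $n$. Suppose further that one of the following holds:*

(i) *$\liminf na_n>0$ a.s.;*

(ii) *the remainder in (2) is $O(\|x-\theta\|^{1+\gamma})$ for some $\gamma>0$, and a.s. the set of $k$ with $\sqrt{m_k}\,|q^\top(X_{m_k}-\theta)|\ge1/\ell_{m_k}$ has positive upper density.*

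*Then $\limsup|p^\top(X_n-\theta)|/\varphi_n\ge b$ a.s. on $\Omega_0$.*

**Proof.** We use Lévy's conditional Borel–Cantelli lemma: adapted events occur infinitely often a.s. on the set where their conditional probabilities given the past have infinite sum (Hall and Heyde, 1980, Chapter 2).

By Lemma 1, $\mathbf P(\|V_n\|\ge c|\mathcal F_{n-1})\ge c_0$ when $D_n\ge D/2$. Thus, if $a_n>n^{-1/3}$ infinitely often, then infinitely many of these $n$ also have $\|V_n\|\ge c$. On $\Omega_0$ this is impossible, since there $F(X_{n-1})\to0$ and $X_n-X_{n-1}=O(\varphi_n)$.

Take $M_m=|q^\top(X_m-\theta)|+m^{-1/2}$ in case (i), and $M_m=|q^\top(X_m-\theta)|$ in case (ii). Apply Proposition 1 with $u_0=0$, $u_1<b$ and $\varepsilon<1-u_1^2/b^2$. It gives $\mathbf P(E_{m_k}|\mathcal F_{m_k})\ge1/k$ on a set of $k$ of positive upper density. The sum of $1/k$ over such a set diverges, and $E_{m_k}\in\mathcal F_{m_{k+1}}$. Hence infinitely many $E_{m_k}$ occur.

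On $\Omega_0$, the right side of (11) is $M_n+o(\varphi_n)$. In case (i) this holds because (10) forces $N=O(m)$. In case (ii) it holds because $\varphi_m^{1+\gamma}=o(\varphi_{m'})$.

Since $\ell_n\sim\ell$ for $m\le n\le m'$, the first alternative in $E_m$ is impossible on $\Omega_0$ for large $m$. The second, together with (10), gives $|p^\top(X_N-\theta)|\ge(u_1-o(1))\varphi_N$. Let $u_1\uparrow b$. □

We now construct the rules, in a form that also serves in Section 5. Either let $B=0$ and $\theta_n=\theta$, or let $B=A^{-1}$ and

$$\theta_n=\frac1n\sum_{j\le n}(X_{j-1}-A^{-1}Y_j).$$

Let $w$ be a norm whose square is strictly convex and continuously differentiable. Put

$$H(p)=\big(w(p)^2+g(B^\top p)^2\big)^{1/2},\qquad U(z)=|z|_w^2.$$

The functions $U/2$ and $w^2/2$ are conjugate. Thus $U$ is continuously differentiable, and $p=\nabla U(z)/2$ satisfies $z=\nabla(w^2/2)(p)$ and $p^\top z=w(p)^2=U(z)$. With this $p$ define

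$$u(z)=H(p)/g(p),\qquad z\neq0,$$

and put $u(0)=1$. The function $u$ is bounded and bounded away from zero.

For small $\delta>0$ let $n_0=\lceil1/\delta\rceil$ and $n_{k+1}=\lceil(1+\delta)n_k\rceil$. The rule is $a_n=1/n$ for $n\le n_0$, and

$$a_n=u(X_{n_k}-\theta_{n_k})/n_k,\qquad n_k<n\le n_{k+1}. \tag{12}$$

**Lemma 3.** *Suppose that, for some $\varepsilon\in(0,1)$,*

$$\nabla H(p)^\top A^\top p\ge(1+\varepsilon)g(p),\qquad p\ne0. \tag{13}$$

*If $\delta\le\delta_0(A,D,w,\varepsilon)$ and (6) and (7) hold, then the rule (12) gives $\limsup|X_n-\theta|_H/\varphi_n\le1+\varepsilon$ a.s.*

**Proof.** We use $U$ as a storage function in the sense of Willems (1972). Take $\theta=0$. The constants $c$ and those in $O(\cdot)$ do not depend on $\delta$.

We have $H\nabla H(p)=z+BDB^\top p$ and $ABDB^\top=DB^\top$. Hence, for $z\ne0$ and $u=u(z)$,

$$U(z)-2u\,p^\top Az+g\big((uI-B^\top)p\big)^2=H^2+u^2g(p)^2-2uH\,\nabla H^\top A^\top p\le-2\varepsilon U(z). \tag{14}$$

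The outer inequality is trivial at $z=0$.

Let $S_n=\sum_{j\le n}(V_j-R_j)$. Then $X_n=(I-a_nA)X_{n-1}+a_n(S_n-S_{n-1})$ and $\theta_n=BS_n/n$. Put $\delta_k=n_{k+1}/n_k-1\in[\delta,2\delta]$ and

$$z_k=\sqrt{n_k}\,(X_{n_k}-\theta_{n_k}),\qquad\zeta_k=\frac{S_{n_{k+1}}-S_{n_k}-\delta_kABS_{n_k}}{(n_{k+1}-n_k)^{1/2}},$$

$$\omega_k=n_k^{-1/2}\Big(\max_{n_k\le n\le n_{k+1}}\|S_n-S_{n_k}\|+\delta\|S_{n_k}\|\Big).$$

Within a block, with $u=u(z_k)$,

$$X_n-X_{n_k}=\frac u{n_k}\Big(S_n-S_{n_k}-A\sum_{n_k\le j<n}X_j\Big).$$

For small $\delta$ this implies

$$\sqrt{n_k}\max_{n_k\le n\le n_{k+1}}\|X_n-X_{n_k}\|\le c(\delta\|z_k\|+\omega_k). \tag{15}$$

Replace $X_j$ by $X_{n_k}$ in the last sum, and bound the error by (15). Using $BAB=B$ and $\sqrt{\delta_k}\|\zeta_k\|\le c\omega_k$, we obtain

$$\Delta:=z_{k+1}-z_k=\delta_k(\tfrac12I-uA)z_k+\sqrt{\delta_k}\,(uI-B)\zeta_k+O(\delta^2\|z_k\|+\delta\omega_k).$$

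Since $\nabla U$ is continuous and homogeneous, for every $\eta>0$ there is $c_\eta$ with

$$U(z_k+\Delta)\le U(z_k)+2p^\top\Delta+\eta\|z_k\|\|\Delta\|+c_\eta\|\Delta\|^2.$$

Both $\|z_k\|\|\Delta\|$ and $\|\Delta\|^2/\delta$ are at most $c(\delta\|z_k\|^2+\|\zeta_k\|^2+\delta\omega_k^2)$. Furthermore, $\|z_k\|\omega_k\le\eta\|z_k\|^2+\omega_k^2/\eta$ and

$$2\sqrt{\delta_k}\,p^\top(uI-B)\zeta_k\le\delta_k\,g\big((uI-B^\top)p\big)^2+\|D^{-1/2}\zeta_k\|^2.$$

Choosing first $\eta$ and then $\delta$ small, we deduce from (14) that

$$U(z_{k+1})\le(1-\varepsilon\delta)U(z_k)+(1+\varepsilon)\|D^{-1/2}\zeta_k\|^2+c\delta\omega_k^2.$$

Define a seminorm $Q_k$ of the sequence $S$ by

$$Q_k(S)^2=\frac{\|D^{-1/2}ABS_{n_k}\|^2}{n_k}+\sum_{i<k}(1-\varepsilon\delta)^{k-1-i}\big((1+\varepsilon)\|D^{-1/2}\zeta_i\|^2+c\delta\omega_i^2\big).$$

By iteration, $U(z_k)$ is at most the sum over $i$, plus $o(1)$. For every $p$,

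$$\sqrt{n_k}\,p^\top X_{n_k}\le w(p)U(z_k)^{1/2}+g(B^\top p)\|D^{-1/2}ABS_{n_k}\|/\sqrt{n_k}.$$

By the Cauchy–Schwarz inequality,

$$\max\big\{\sqrt{n_k}\,|X_{n_k}|_H,\ U(z_k)^{1/2}\big\}\le Q_k(S)+o(1). \tag{16}$$

Now evaluate $Q_k$ at $S_n^*=\sum_{j\le n}\Gamma_j$. The Gaussian vectors $\zeta_0,\dots,\zeta_{k-1},ABS^*_{n_k}$ are uncorrelated. The covariance of $\zeta_i$ is $D$ if $B=0$, and $(1+\delta_i)D$ otherwise.

Apart from the terms with $\omega_i$, therefore, $Q_k(S^*)^2$ is a weighted sum of independent $\chi_d^2$ variables. The weights are at most $\kappa_0=(1+\varepsilon)(1+2\delta)$, and their sum is bounded in $k$. Each exponential moment of order less than $1/(2\kappa_0)$ is thus bounded in $k$. By the Borel–Cantelli lemma, this part is a.s. at most $(2\kappa_0+o(1))\log k$.

Lévy's maximal inequality and the Gaussian tail bound give $\omega_k^2\le c\delta\log k$ eventually. Hence a.s.

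$$\limsup_{k\to\infty} Q_k(S^*)^2/(2\log k)\le1+\varepsilon+c\delta.$$

Let $\Lambda_n=1+\max_{1\le j\le n}\|X_j\|/\varphi_j$. By (2), (6) and (7), $\max_{j\le n}\|S_j-S_j^*\|=o(\Lambda_nn\varphi_n)$. Thus $Q_k$ and $\omega_k$, evaluated at $S-S^*$, are $o(\Lambda_{n_{k+1}}\sqrt{\log k})$. Since $\ell_{n_k}\sim\log k$, (15) and (16) yield

$$\max_{n_k\le n\le n_{k+1}}|X_n|_H/\varphi_n\le(1+\varepsilon)^{1/2}+c\sqrt\delta+o(\Lambda_{n_{k+1}}).$$

In particular, $\Lambda_{n_{k+1}}\le\max\{\Lambda_{n_k},\,c+\Lambda_{n_{k+1}}/2\}$ for large $k$. So $\Lambda_n$ is bounded, and the last term tends to zero. Take $\delta$ with $(1+\varepsilon)^{1/2}+c\sqrt\delta\le1+\varepsilon$. □

**Proof of Theorem 1.** (a) Outside $\Omega_0$ the left side of (5) is infinite. On $\Omega_0$, apply Lemma 2(i) for rational $p$ and integers $T\to\infty$. By continuity, $\limsup|p^\top(X_n-\theta)|/\varphi_n\ge h(p)$ for all $p$. Now maximize over the unit ball of the norm dual to $|\cdot|$.

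(b) The norm $h$ inherits from $g$ strict convexity and continuous differentiability away from $0$. Differentiating $h(e^{-A^\top t}p)$ at $t=0$ gives

$$\nabla h(p)^\top A^\top p=g(p). \tag{17}$$

Lemma 3 with $B=0$ and $w=(1+\varepsilon)h$ gives the bound $(1+\varepsilon)^2$, and $\varepsilon$ is arbitrary. □

## 5. A LIL for observable steplengths

Call a rule *observable* if each $a_n\ge0$ is a measurable function of $Y_1,\dots,Y_{n-1}$ that does not depend on $\theta$. It may depend on $A$ and $D$, as does the best $a$ in (3). Put

$$\sigma(p)=g((A^{-1})^\top p),\qquad\varrho=\max_{p\ne0}\sigma(p)/h(p).$$

Since $A^{-1}=\int_0^\infty e^{-At}dt$, we have $\varrho\le1$. The form $\sigma^2$ is the asymptotic variance attained by averaging (Polyak and Juditsky, 1992).

**Theorem 2.** (a) *For every $\varepsilon>0$ there is an observable rule with $a_n\in[c^{-1}/n,c/n]$ such that (6) and (7) imply*

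$$\limsup_{n\to\infty}|X_n-\theta|_h/\varphi_n\le1+\varrho+\varepsilon\quad\text{a.s.}$$

*If $h^2-\sigma^2$ is convex, the bound can be replaced by $1+\varepsilon$.*

(b) *Let the $V_n$ be independent $N(0,D)$. Let $F(x)=F_0(x-\theta)$, where $F_0$ is Lipschitz and $F_0(x)=Ax+O(\|x\|^{1+\gamma})$ as $x\to0$ for some $\gamma>0$. Then every observable rule satisfies (5) for Lebesgue almost every $\theta$.*

(c) *In (b), let $F_0(x)=Ax$, and suppose that $h^2-\sigma^2$ is not convex. Then there is $\eta_0=\eta_0(A,D)>0$ such that, for every observable rule and almost every $\theta$,*

$$\limsup_{n\to\infty}|X_n-\theta|_h/\varphi_n\ge1+\eta_0\quad\text{a.s.}$$

Parts (b) and (c) impose no condition on the size of the steplengths.

**Proof.** (a) For $B=A^{-1}$ the rule (12) is observable. Take $w^2=sh^2$ with $s>1+2\varrho$. Then $H\le(s+\varrho^2)^{1/2}h$, and (17) gives

$$H\,\nabla H^\top A^\top p=shg+p^\top D(A^{-1})^\top p\ge(s-\varrho)hg.$$

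As $(s-\varrho)^2>s+\varrho^2$, condition (13) holds for all small $\varepsilon$. The first claim follows because $(s+\varrho^2)^{1/2}\to1+\varrho$ as $s\downarrow1+2\varrho$.

If $h^2-\sigma^2$ is convex, take $w^2=(1+\varepsilon)^2h^2-\sigma^2$. This function is strictly convex, and $H=(1+\varepsilon)h$ satisfies (13).

(b) In view of the proof of Theorem 1(a), it suffices to verify the density condition in Lemma 2(ii) for each fixed $q\ne0$ and almost every $\theta$. We use a standard argument against superefficiency (cf. Le Cam, 1953). Let $C_m(\theta)$ be the event $\{\sqrt m\,|q^\top(X_m-\theta)|<1/\ell\}$, where $\ell=\ell_m$, and let $\pi_m(\theta)=\mathbf P_\theta(C_m(\theta))$.

Put $\theta^{(i)}=\theta+2iq/(\|q\|^2\ell\sqrt m)$ for $1\le i\le\ell$. The events $C_m(\theta^{(i)})$ are disjoint. Under $\mathbf P_\theta$, the conditional law of $Y_j$ given the past is $N(F_0(X_{j-1}-\theta),D)$. Successive conditioning shows that the likelihood ratio of $(Y_1,\dots,Y_m)$ for $\theta^{(i)}$ against $\theta$ has second moment at most $\exp(cm\|\theta^{(i)}-\theta\|^2)\le c$. Therefore

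$$\sum_{i\le\ell}\pi_m(\theta^{(i)})\le c\sum_{i\le\ell}\mathbf P_\theta(C_m(\theta^{(i)}))^{1/2}\le c\sqrt\ell.$$

Integrating over $\theta$, we find that the integral of $\pi_m$ over any ball tends to zero. By Fatou's lemma, for almost every $\theta$, the set of $k$ for which $C_{m_k}(\theta)$ occurs has lower density zero a.s.

(c) Give $\theta$ an independent $N(0,I)$ prior and include it in $\mathcal F_0$. Let $\mathcal G_n$ be generated by $Y_1,\dots,Y_n$. Since $AX_{j-1}-Y_j=A\theta+V_j$, the posterior is $N(\bar\theta_n,\Sigma_n)$ with $\Sigma_n=(I+nA^\top D^{-1}A)^{-1}$. In particular, $np^\top\Sigma_np\to\sigma(p)^2$. Write

$$x_n=(X_n-\theta)/\varphi_n,\qquad z_n=(X_n-\bar\theta_n)/\varphi_n,\qquad\mathbf P_m=\mathbf P(\cdot|\mathcal G_m),\qquad\ell=\ell_m.$$

Let $W=h^2-\sigma^2$. By continuity and homogeneity there are $\tau>0$ and nonzero vectors $y_1$, $y_2$ and $y_0=(y_1+y_2)/2$, all with $h(y_i)\le1/20$, such that

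$$W(y_0)\ge\tfrac12(W(y_1)+W(y_2))+4\tau. \tag{18}$$

Fix an integer $i_0\ge\max(2,1/\tau)$ and the grid $\{i/i_0:0<i<i_0\}$. Choose $\eta\in(0,1/i_0]$ so small that, for every $v$ in the grid,

$$J_v:=\frac{((1+2\eta)^{2/3}-v^2)^3}{(1-v^2)^2}<1-\eta-v^2+\tau. \tag{19}$$

Let $\mathcal B_m$ be the event that $|x_n|_h>1+\eta$ or $a_n>n^{-1/3}$ for some $n\in[m,m'']$. We claim that, for all large $m$,

$$\mathbf P_m(\mathcal B_m)\ge e^{-(1-\eta)\ell}\quad\text{a.s.} \tag{20}$$

Suppose that (20) fails for some history. All terms $o(1)$ below have nonrandom bounds.

Start the construction of Section 4 at a time $n\in[m,m']$, with $M_n=|q^\top(X_n-\theta)|$. Here $R_j=0$ and $D_j=D$. By (10), (11) and Proposition 1,

$$\mathbf P\big(\mathcal B_m\cup\{N\le n',\ |p^\top x_N|\ge u_1-o(1)\}\,\big|\,\mathcal F_n\big)\ge e^{-(J+o(1))\ell} \tag{21}$$

whenever the initial condition of that proposition holds.

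First use (21) with $n=m$, $p=y_0$, $u_0=0$ and $u_1=b^2$, where $T$ is so large that $b^2\ge h(y_0)^2-\tau$. Then $J=b^2<1-\eta$, and the initial condition has $\mathbf P_m$-probability $1-O(1/\ell)$. From now on, $N$ denotes the stopping time of this application. It is a stopping time for $(\mathcal G_n)$.

Put $\mathcal C=\{N\le m',\ |z_N|_h\le2\}$ and

$$\Phi(y)=\ell^{-1}\ln\mathbf E_m\big(\cosh(2\ell\,y^\top x_N);\,\mathcal C\big).$$

By symmetry of the posterior, $\mathbf P_m(N\le m',\,|z_N|_h>2)\le2\mathbf P_m(\mathcal B_m)$. Hence (21) gives

$$\Phi(y_0)\ge2b^2-b^2-o(1)\ge h(y_0)^2-\tau-o(1). \tag{22}$$

Conditioning on $\mathcal G_N$ gives

$$\Phi(y)-\sigma(y)^2=\ell^{-1}\ln\mathbf E_m\big(\cosh(2\ell\,y^\top z_N);\,\mathcal C\big)+o(1). \tag{23}$$

The first term on the right is convex in $y$, by Hölder's inequality.

Next let $y\in\{y_1,y_2\}$ and let $v$ be in the grid. Use (21) again, starting at time $N$, with $q=y$ and with $T$ chosen so that $p=e^{A^\top T}y$ has $h(p)=h(y)/v^2$. Take $u_0=vh(y)=v^3h(p)$ and $u_1=(1+2\eta)h(p)$. Then $b=(1-v^2)h(p)$ and $J=J_v$, and the event in (21) reduces to $\mathcal B_m$. By (19),

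$$\mathbf P_m\big(\mathcal C,\ |y^\top x_N|\ge vh(y)\big)\le\mathbf P_m(\mathcal B_m)\,e^{(J_v+o(1))\ell}\le e^{-(v^2-\tau)\ell}.$$

The resulting bound is trivially true for $v=0$ as well. On $\mathcal C\setminus\mathcal B_m$ we have $|y^\top x_N|\le(1+\eta)h(y)$. Splitting this range at the grid points, we see that $\mathcal C\setminus\mathcal B_m$ contributes at most

$$i_0\max_v\exp\big\{\ell\big(2(v+2/i_0)h(y)-v^2+\tau\big)\big\}\le i_0\,e^{(h(y)^2+2\tau)\ell}$$

to $e^{\ell\Phi(y)}$.

By the Cauchy–Schwarz inequality, $\mathcal C\cap\mathcal B_m$ contributes at most $(\mathbf P_m(\mathcal B_m)e^{\ell\Phi(2y)})^{1/2}$. This is at most $1$, because (23) gives $\Phi(2y)\le8h(y)+4\sigma(y)^2+o(1)<1/2$. Thus $\Phi(y)\le h(y)^2+2\tau+o(1)$. Together with (22) and the convexity in (23), this contradicts (18) for large $m$. So (20) holds.

Finally, define $\tilde{\mathcal B}_m\in\mathcal G_{m'''}$ like $\mathcal B_m$, with $\bar\theta_{m'''}$ in place of $\theta$ and $\eta/2$ in place of $\eta$. The Gaussian tail bound gives

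$$\mathbf P_m\big(|\bar\theta_{m'''}-\theta|_h>\eta\varphi_{m''}/2\big)=o(e^{-\ell}).$$

Hence $\mathbf P_m(\tilde{\mathcal B}_m)\ge e^{-(1-\eta)\ell}/2$ for large $m$. By Lévy's lemma, infinitely many $\tilde{\mathcal B}_{m_{3k}}$ occur a.s.

The classical LIL gives $\bar\theta_{m'''}-\theta=o(\varphi_{m''})$ a.s. Using also the first assertion of Lemma 2, we conclude that $\limsup|x_n|_h\ge1+\eta/2$ a.s. Fubini's theorem completes the proof. □

**Remark.** If $A$ is diagonalizable over $\mathbf R$ and is not a multiple of $I$, then $h^2-\sigma^2$ is not convex. Indeed, it vanishes at the eigenvectors of $A^\top$, which span $\mathbf R^d$, and is positive at all other nonzero vectors. In the nonconvex case we do not determine the exact best constant for observable rules. In the linear Gaussian model it lies between $L$ and $(1+\varrho)L$.

We end with two comparisons with (3), both in the Euclidean norm. The bounds for observable rules are understood under (6) and (7). The first setting arises, after the substitution $x\mapsto Ax$, from a stochastic gradient method with error covariance $I$ whose accuracy is measured by the norm of the gradient.

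**Corollary 1.** *Let $A$ be symmetric, with smallest eigenvalue $1$ and largest eigenvalue $\kappa$, and let $D=A^2$. Then*

$$\min_aL_a=\frac{\kappa+1}{2\sqrt\kappa},\qquad1\le L\le\min\Big\{\sqrt d,\ 2+\tfrac12\sqrt{\ln\kappa}\Big\}.$$

*Moreover, some observable rule has $\limsup\|X_n-\theta\|/\varphi_n\le L+3L^{1/3}$ a.s.*

**Proof.** By (3), $L_a^{-2}=1-\max_i(1-1/(a\lambda_i))^2$. This is largest at $a=(\kappa+1)/(2\kappa)$.

We have $\sigma(p)=\|p\|$, so $L\ge1$. For a unit vector $p$, written in an eigenbasis, $h(p)$ is the integral of

$$k(t)=\Big(\sum_ip_i^2\lambda_i^2e^{-2\lambda_it}\Big)^{1/2}.$$

Hence $h(p)\le\sum_i|p_i|\le\sqrt d$. The intervals $[0,1/\kappa]$ and $[1,\infty)$ each contribute at most $1$ to the integral. Since $\int_0^\infty tk(t)^2dt=1/4$, the remaining interval contributes at most $\frac12\sqrt{\ln\kappa}$.

Apply Lemma 3 with $B=A^{-1}$, $s=L^{1/3}$ and $w=(1+s^{-2})h+s\sigma$. As $p^\top Ap\ge0$, we have $H\nabla H^\top Ap\ge(1+s^{-2})wg$, while $H\le(1+s^{-2})^{1/2}w$. So (13) holds for all small $\varepsilon$. On the unit sphere, $H<w+1\le L+3L^{1/3}$. □

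In fixed dimension $d\ge2$, the best constant in (3) therefore grows like $\sqrt\kappa/2$, while observable steplengths keep the constant bounded. In the second example, observable rules approach the lower bound itself.

**Corollary 2.** *Let $d=2$ and $A=\begin{pmatrix}1&-\omega\\ \omega&1\end{pmatrix}$, and suppose that $D$ is not a multiple of $I$. For all large $\omega$ we have $L<\inf_aL_a$, and for every $\varepsilon>0$ some observable rule has $\limsup\|X_n-\theta\|/\varphi_n\le L+\varepsilon$ a.s.*

**Proof.** Let $\bar g$ be the mean of $g$ over the unit circle. The matrix $e^te^{-A^\top t}$ is a rotation through the angle $\omega t$. Under $e^{-t}dt$, the density of this angle modulo $2\pi$ tends uniformly to a constant as $\omega\to\infty$. Hence $h$ and its first two derivatives converge uniformly on the unit circle to those of $\bar g\|p\|$.

The quadratic form $\sigma^2$ tends to zero. Thus $L\to\bar g$ and $h^2-\sigma^2$ is eventually convex, so Theorem 2(a) applies. On the other hand, averaging over $p$ in (3) gives

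$$L_a^2\ge\frac{a^2}{2a-1}\cdot\frac{\operatorname{tr}D}2\ge\frac{\operatorname{tr}D}2>\bar g^2.\qquad\square$$
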